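# MERLIN: Competing with Every Non-uniform Deviation Bound through Minimax Empirical Peeling

Claude

*Autonomous unpublished manuscript*

*"Pick a card, any card."*

**Abstract.** Sampling algorithms for betweenness centrality need error bounds that hold for all nodes at once and adapt to each node. The main theorem of SILVAN, by Pellegrina and Vandin, gives such bounds for one partition of a family of functions, chosen from the variances observed on a pilot sample. We present MERLIN, which competes with *every* vector of error bounds that is valid for the unknown distribution. For $N$ functions, $m$ samples in total and confidence $1-\delta$, it certifies all such vectors simultaneously, losing only $O(m^{-5/6}\ln^4(Nm/\delta))$ on each function. No assumption on variances or correlations is needed. The resulting bounds can be smaller, by a factor of order $\sqrt{\ln N}$, than SILVAN's under any partition, and than any bound based on variances alone. We also prove that the exponent $5/6$ is optimal among all procedures, including those that use other estimators or never split the sample.

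## 1 Introduction

Many approximation algorithms in data mining estimate a large number of expectations from one random sample. A standard example is the betweenness centrality of all nodes of a graph. Some of these quantities are much easier to estimate than others, so it is natural to give each its own error bound, or *width*.

Pellegrina and Vandin [19] do this with *empirical peeling*. A pilot sample groups the functions by variance. Their main theorem then bounds the deviations in each group with a Monte Carlo Rademacher average, and a union bound combines the groups. This loses accuracy in three places: the partition ignores correlations, the union bound ignores dependence between groups, and the inequalities within a group are not tight.

An oracle that knew the distribution would suffer none of these losses. It could choose any vector of widths that holds with probability $1-\delta$. We determine how closely this oracle can be matched from data.

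**Our contributions.** We propose MERLIN (*Minimax EmpiRical peeLINg*).

- From a pilot of about $m^{2/3}$ points, MERLIN builds a convex set of certified width vectors. Any member may be selected after inspecting the pilot. The set contains every vector available to the oracle, enlarged by $\tilde O(m^{-5/6})$ in each coordinate (Theorem 4.3). The widths themselves have order $m^{-1/2}$, so nothing is lost in the leading term.
- MERLIN therefore matches the theorem of [19] for all partitions at once, up to this remainder. It can improve on every partition, and on every variance-based rule, by a factor of order $\sqrt{\ln N}$ (Section 4.3).
- We prove that a loss of order $m^{-5/6}$ is unavoidable, already for two functions (Theorem 4.6). Setting a pilot aside is thus minimax optimal up to logarithms.

These results are theoretical. Unlike the theorem of [19], they require a finite family, and the remainder contains $\ln N$ and an absolute constant that we have not evaluated. We claim no gain at the sample sizes of the experiments in [19].

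## 2 Related work

The closest work is SILVAN [19], from which we take the independent pilot. It builds on the uniform Monte Carlo bounds of MCRapper [18] and Bavarian [10]. KADABRA [5] adapts to individual nodes with a weighted union bound. Local Rademacher complexities [3] and PAC-Bayesian chaining [2] give function-dependent bounds, but lose at least constant factors.

Resampling gives finite-sample confidence regions of a prescribed shape [1, 17]; see also [22] on the widths attainable for high-dimensional means. Freyberger and Rai [14] optimize the shape of a confidence band in an asymptotic setting. We know of no earlier finite-sample guarantee against all shapes with logarithmic dependence on $N$, and of no earlier determination of the price of choosing the shape.

Our certificate uses the Gaussian multiplier bootstrap, analysed in high dimension by Chernozhukov, Chetverikov and Kato [8]. Rates close to $m^{-1/2}$ over rectangles, for unrestricted covariance, were recently proved by Lopes and Masini [16] and by Chernozhukov, Chetverikov, Kato and Koike [9], and refined in [21]. Such bounds on differences of probabilities deteriorate when variances are small. We need a form that moves the faces of the rectangle instead. We prove it in full (Propositions 4.1 and 4.2) and claim no priority for its rate. The proof uses Lindeberg's replacement method, with the Gaussian summands acting as a smoother, as in Lopes [15]. Lemma A.1 is a relative version of the convex influence bound for polytopes of De, Nadimpalli and Servedio [12].

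Splitting data between selection and inference goes back at least to Cox [11], and Fithian, Sun and Taylor [13] show that it is typically inadmissible. Our lower bound shows that here no alternative improves the exponent. Its proof uses the effect of the curvature of a log-prior on the posterior variance, an idea from the work of Brown [7] and Bickel [4].

## 3 Preliminaries

### 3.1 Families of Functions and Betweenness Centrality

Let $\gamma$ be a distribution on a finite domain, and let $\mathcal F$ be an indexed family of $N$ functions with values in $[0,1]$. Write $\mu_\gamma(f)$ and $\mathrm{sd}(f)$ for the mean and standard deviation of $f$, and $\mu_{\mathcal S}(f)$ for its average on an i.i.d. sample $\mathcal S$.

For betweenness centrality there is one function $f_v$ for each node $v$, and $\mu_\gamma(f_v)$ is the centrality of $v$. In [19] a sample point is a bag of shortest paths, and $f_v$ is the fraction of them having $v$ as an internal node. Our results apply to this estimator and to any other unbiased one with values in $[0,1]$.

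**Definition 3.1.** A *profile* is a vector $\varepsilon\in[0,\infty)^{\mathcal F}$. Given $\gamma$, $m$ and $\delta$, it is *valid* if a sample $\mathcal S$ of size $m$ satisfies
$$\Pr\big(|\mu_{\mathcal S}(f)-\mu_\gamma(f)|\le\varepsilon(f)\ \text{ for all } f\in\mathcal F\big)\ge1-\delta .$$

Throughout, $m\ge8$ and $\delta\in(0,1/2]$, and we set
$$L=\ln(Nm/\delta),\qquad \beta=\delta/(100m).$$
The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 3.2 Rademacher Averages and Empirical Peeling

The Rademacher complexity is $\mathsf R(\mathcal F,m)=\mathbb E\sup_f\frac1m\sum_i\sigma_if(X_i)$, where the $\sigma_i$ are independent uniform signs. Fix a partition $\mathcal F_1,\dots,\mathcal F_t$ and numbers $\nu_j\ge\max_{f\in\mathcal F_j}\mathrm{sd}(f)^2$. The main theorem of SILVAN [19, Theorem 4.2] states that, with probability at least $1-\delta$, for every $j$ all deviations in $\mathcal F_j$ are at most
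$$\varepsilon_{\mathcal F_j}=2\mathsf R_j+\sqrt{\frac{2\ln(4t/\delta)\,(\nu_j+4\mathsf R_j)}{m}}+\frac{\ln(4t/\delta)}{3m}.\tag{1}$$
Here $\mathsf R_j$ is a Monte Carlo upper estimate of $\mathsf R(\mathcal F_j,m)$.

Call *ideal* the profile obtained from (1) with $\mathsf R(\mathcal F_j,m)$ in place of $\mathsf R_j$. The proof in [19] shows that the ideal profile is valid, and that with probability at least $1-\delta/2$ it lies below the widths (1).

## 4 MERLIN: Optimal Non-uniform Bounds

Section 4.1 defines the certificate and states the main theorem. Section 4.2 gives the algorithm, Section 4.3 compares it with earlier bounds, and Section 4.4 gives the lower bound. All proofs are in the Appendix.

### 4.1 Certifying All Profiles from a Pilot

We divide the budget of $m$ points into a pilot $\mathcal S'=(X'_1,\dots,X'_p)$, with $1\le p\le m/2$, and a main sample $\mathcal S$ of size $m-p$. A *trial* on the pilot is the vector
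$$\hat G(f)=\frac1{\sqrt p}\sum_{i=1}^pg_i\big(f(X'_i)-\mu_{\mathcal S'}(f)\big),\qquad f\in\mathcal F,$$
where the $g_i$ are independent standard Gaussians.

For random vectors $X,X'$ in $\mathbb R^n$, write $X\approx_{x,\alpha}X'$ if
$$\Pr(X\le a)\le\Pr(X'\le a+x\mathbf 1)+\alpha\qquad\text{for all }a\in\mathbb R^n,$$
and the same holds with $X$ and $X'$ exchanged. To treat both signs, let $n=2N$ and let $U\in[-1,1]^n$ list the numbers $\pm(f(X)-\mu_\gamma(f))$, for $X\sim\gamma$. Let $\Sigma$ be its covariance and let $G\sim N(0,\Sigma)$. When comparing $\hat G$ with $G$, we list $\hat G$ with both signs too.

The next two statements hold with $\Delta=C_0L^4$, for an absolute constant $C_0\ge1$.

**Proposition 4.1.** *Let $U_1,\dots,U_k$ be independent copies of $U$, with $k\le m$. Then $k^{-1/2}\sum_iU_i\approx_{\Delta/\sqrt k,\,\beta}G$.*

**Proposition 4.2.** *With probability at least $1-\beta$ over the pilot, the conditional law of $\hat G$ satisfies $\hat G\approx_{\Delta/\sqrt p,\,\beta}G$.*

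In Proposition 4.2 a single event covers all thresholds $a$. Hence tuning $N$ widths on the pilot does not overfit, even when $N$ is much larger than $p$. We call a profile $\varepsilon$ *certified* if
$$\Pr\Big(|\hat G(f)|\le\sqrt{m-p}\;\varepsilon(f)-\frac{2\Delta}{\sqrt p}\ \text{ for all } f\ \Big|\ \mathcal S'\Big)\ge1-\delta+5\beta.\tag{2}$$

Our main result says that the certified profiles and the valid profiles are almost the same.

**Theorem 4.3.** *For every $\mathcal F$ and $\gamma$ the following hold.*

*(a) Let $\hat\varepsilon$ be a certified profile, selected by an arbitrary rule that depends on the pilot. With probability at least $1-\delta$,*
$$|\mu_{\mathcal S}(f)-\mu_\gamma(f)|\le\hat\varepsilon(f)\qquad\text{for all }f\in\mathcal F.$$

*(b) With probability at least $1-\beta$, simultaneously for every profile $\varepsilon$ that is valid for the full sample size $m$, the profile*
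$$f\mapsto\varepsilon(f)+\frac pm\min\Big\{\varepsilon(f),\,C\sqrt{L/m}\Big\}+\frac{8\Delta}{\sqrt{pm}}$$
*is certified. In particular, for $p=\lfloor m^{2/3}\rfloor$, the profile $\varepsilon+CL^4m^{-5/6}\mathbf 1$ is certified.*

The oracle in (b) knows $\gamma$, uses all $m$ points for estimation, and works at the same level $\delta$. Only MERLIN pays for the pilot.

### 4.2 The MERLIN Algorithm

The user's goal is described by a *cost*: a nonnegative, nondecreasing function $J$ of the profile such that $J(\varepsilon+x\mathbf 1)\le J(\varepsilon)+x$ for $x\ge0$. Examples are the largest width, a weighted average of the widths, and the $k$-th smallest width. Let $\mathrm{OPT}_\gamma(J)$ be the infimum of $J$ over valid profiles.

> **Algorithm 1: MERLIN**
> 1. Draw a pilot $\mathcal S'$ of size $p=\lfloor m^{2/3}\rfloor$.
> 2. Choose a profile $\hat\varepsilon$ that minimizes $J$ subject to (2), up to an error $1/m$.
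> 3. Draw a main sample $\mathcal S$ of size $m-p$.
> 4. Return the estimates $\mu_{\mathcal S}(f)$ and the widths $\min\{\hat\varepsilon(f),1\}$.

**Corollary 4.4.** *The bounds returned by MERLIN hold simultaneously with probability at least $1-\delta$. Their cost is at most*
$$\mathrm{OPT}_\gamma(J)+CL^4m^{-5/6},$$
*both with probability at least $1-\beta$ and in expectation.*

By Prékopa's theorem [20], the left side of (2) is log-concave in $\varepsilon$. Step 2 is therefore a convex program when $J$ is convex. For other costs we make no claim about running time.

### 4.3 Comparison with Partitions and Variance-based Bounds

The ideal profile of every partition is valid. Theorem 4.3(b) therefore certifies all of them, up to $\tilde O(m^{-5/6})$, including the one for the best partition in hindsight. The oracle, and hence MERLIN, can also do much better.

**Proposition 4.5.**

*(a) There is a family of $N$ functions for which the profile $\mathrm{sd}(f)\sqrt{2\ln(2/\delta)/m}$ is valid, while under every partition (1) gives some $f$ a width of at least $\mathrm{sd}(f)\sqrt{\ln N/m}$.*

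*(b) For every square $N$ there is a family of $N$ identically distributed functions having a valid profile of average width at most $\sqrt{2\ln(4/\delta)/m}$, while for large $m$ every valid constant profile has width $\Omega(\sqrt{\ln N/m})$.*

In (b), every profile determined by the variances of the functions is constant. This includes the exact quantile of the largest deviation and its studentized version. Sharper constants in a uniform or variance-based bound thus cannot give the guarantee of Corollary 4.4.

### 4.4 A Matching Lower Bound

A *procedure* maps $m$ sample points, possibly with extra randomness, to a center $\hat\mu(f)$ and a width $\hat\varepsilon(f)$ for each $f$. It is *honest* if, under every $\gamma$, all its intervals contain their means with probability at least $1-\delta$.

**Theorem 4.6.** *On $\{0,1\}^2$ let $f_1(x)=x_1$ and $f_2(x)=\frac{\sqrt3}2x_2$, and let $J$ be the smaller of the two widths. For every $\delta\in(0,1/2]$ there is $c_\delta>0$ such that, for all large $m$, every honest procedure satisfies*
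$$\mathbb E_\gamma J(\hat\varepsilon)\ge\mathrm{OPT}_\gamma(J)+c_\delta\,m^{-5/6}\qquad\text{for some }\gamma .$$

Hence the exponent in Theorem 4.3 and Corollary 4.4 cannot be improved. The difficulty is that the better choice depends on the variance of $f_1$, and estimating that variance also means estimating its mean.

## 5 Conclusions

We extended empirical peeling from one variance-based partition to all valid vectors of widths, and showed that the price of choosing among them is $m^{-5/6}$ up to logarithms. Our lower bound uses a non-convex cost, and we do not determine the optimal remainder for the average width. Small explicit constants, needed for use inside a centrality algorithm, are also left for future work.

## A Appendix

Let $\mathcal N$ be the standard Gaussian measure, with one-dimensional density $\varphi$ and distribution function $\Phi$. The Euclidean norm is $|\cdot|$. Besides the inequalities of Hoeffding, Bernstein, Pinsker and Berry–Esseen, we use three classical facts.

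- *Prékopa's theorem* [20]. Marginals of log-concave functions are log-concave.
- *Entropy inequality* [6]. For a probability measure $\omega$, we have $\int g\,d\omega\le\mathrm{KL}(\omega\|\mathcal N)+\ln\int e^g\,d\mathcal N$.
- *Gaussian isoperimetry* [6]. Replacing a set $K$ by its Euclidean $x$-neighbourhood increases $\Phi^{-1}(\mathcal N(K))$ by at least $x$.

### A.1 Gaussian Estimates

For a convex set $K$ of positive measure, let $c_K$ and $V_K$ be the mean and covariance of $\mathcal N(\cdot\mid K)$. The function $b\mapsto-\ln\mathcal N(K+b)$ is convex. At $b=0$ its gradient is $c_K$ and its Hessian is $\mathrm{Id}-V_K$. Together with the entropy inequality for $g=\langle c_K,\cdot\rangle$, this gives
$$V_K\preceq\mathrm{Id},\qquad|c_K|^2\le2\ln(1/\mathcal N(K)).\tag{3}$$

**Lemma A.1.** *Let $K\subseteq\mathbb R^d$ be an intersection of at most $n$ halfspaces, with $\mathcal N(K)\ge e^{-H}$ and $H\ge\ln(3n)$. Suppose that $|\langle y,v\rangle|\le(\sqrt{kH}+k)|v|$ whenever $v$ is a nonnegative combination of $k$ of their outer normals, for every $k\ge1$. Then*
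$$\operatorname{tr}(\mathrm{Id}-V_K)+|\langle c_K,y\rangle|\le CH^3 .$$

*Proof.* We may assume $\langle c_K,y\rangle\ge0$. Move each bounding hyperplane inward by $\eta=e^{-H}/(2n)$. The resulting polyhedron $K^-$ has measure at least $e^{-H}/2$. For $0\le\tau\le1/2$ put
$$K_\tau=(1-\tau)K+\tau y,\qquad K^-_\tau=(1-\tau)K^-+\tau y .$$
Every point within distance $\eta/2$ of $K_\tau^-$ lies in $K_\tau$.

Let $\pi(x)$ be the point of $K^-_\tau$ nearest to $x$, and let $v(x)=x-\pi(x)$. The map $v$ is Lipschitz and piecewise affine. Almost everywhere its derivative $\Pi(x)$ is the orthogonal projection onto the span of the normals active at $\pi(x)$. Let $k(x)\le n$ be its rank. By Carathéodory's theorem, $v(x)$ is a nonnegative combination of at most $k(x)$ of these normals. Define
$$F(\tau)=-\ln\int e^{-H|v|^2/2}\,d\mathcal N,\qquad d\omega=e^{F(\tau)-H|v|^2/2}\,d\mathcal N .$$
Then $F(0)\le2H$. Expectations in this proof are under $\omega$.

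*Step 1: estimates when $F(\tau)\le3H$.* Since $F=\mathrm{KL}(\omega\|\mathcal N)+\frac H2\mathbb E|v|^2$, we have $\mathrm{KL}(\omega\|\mathcal N)\le3H$ and $\mathbb E|v|^2\le6$. Put $\kappa=\mathbb Ek$ and $q=\mathbb E\langle x,v\rangle$. As $\operatorname{div}v=k$, integration by parts gives
$$\kappa=q+H\,\mathbb E|v|^2\le q+6H.$$
Summing over linearly independent sets of normals gives
$$\int e^{|\Pi(x)x|^2/4-Hk(x)}\,d\mathcal N\le\sum_k\binom nk2^{k/2}e^{-Hk}\le e .$$
The entropy inequality yields $\mathbb E|\Pi(x)x|^2\le4H(\kappa+4)$. Since $\langle x,v\rangle=\langle\Pi(x)x,v\rangle$, Cauchy–Schwarz gives $q^2\le24H(\kappa+4)$. The two inequalities between $\kappa$ and $q$ imply
$$\kappa+|q|\le CH.$$
Moreover $\mathbb E[k|v|]\le4\kappa+4ne^{3H-8H}\le CH$, by splitting at $|v|=4$. The hypothesis on $y$ now gives $\mathbb E|\langle y,v\rangle|\le\sqrt{6H\kappa}+CH\le CH$.

*Step 2: moving the polyhedron.* We have $|v(x)|^2=\min_{z\in K^-}|x-(1-\tau)z-\tau y|^2$. Differentiating at the unique minimizer gives
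$$F'(\tau)=\frac H{1-\tau}\,\mathbb E\langle v,\,x-v-y\rangle .$$
By Step 1, $F'(\tau)\le CH^2$ as long as $F(\tau)\le3H$. Hence $F(\tau_0)\le3H$ for some $\tau_0=1/(CH)\le1/2$.

*Step 3: the measure of $K_{\tau_0}$.* Take $\tau=\tau_0$ and $\lambda=\eta/8$, and set $T(x)=\pi(x)+\lambda v(x)$. Since $\pi(T(x))=\pi(x)$, the map $T$ is a piecewise affine bijection with Jacobian $\lambda^{k(x)}$. Let $\omega'$ be the image of $\omega$ under $T$. A change of variables gives
$$\mathrm{KL}(\omega'\|\mathcal N)=\mathrm{KL}(\omega\|\mathcal N)+\kappa\ln\frac1\lambda-(1-\lambda)q+\frac{(1-\lambda)^2}2\mathbb E|v|^2\le CH^2 .$$
Also $\omega'(K_{\tau_0})\ge\omega(|v|\le4)\ge1/2$. Apply the entropy inequality to $\omega'$, with $g$ equal to $\ln(1/\mathcal N(K_{\tau_0}))$ on $K_{\tau_0}$ and to zero elsewhere. This gives $\ln(1/\mathcal N(K_{\tau_0}))\le CH^2$.

*Step 4: concavity.* By Prékopa's theorem, $\psi(\tau)=\ln\mathcal N(K_\tau)$ is concave. So $-\psi'(0)\le-\psi(\tau_0)/\tau_0\le CH^3$. Direct differentiation gives
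$$-\psi'(0)=\operatorname{tr}(\mathrm{Id}-V_K)-|c_K|^2+\langle c_K,y\rangle,$$
and (3) finishes the proof. ∎

We now fix the parameters
$$\Lambda=C_1L,\quad\zeta=e^{-\Lambda},\quad s=50\Lambda,\quad\theta=\frac1{10\sqrt\Lambda},\quad\Gamma_0=s^2(\mathrm{Id}+\mathbf 1\mathbf 1^{\top}).$$
The constants $C$ that multiply powers of $\Lambda$ below do not depend on $C_1$. We take $C_1$ so large that $\Lambda\ge3$, that $e^\Lambda\ge4nm$, and that each error $C\Lambda^4n\zeta$ below is at most $\beta$.

Let $\Gamma\succeq\Gamma_0$. If all entries of $w\in\mathbb R^n$ except possibly $w_i$ have the same sign, then
$$\|w\|_1\le|\mathbf 1^\top w|+2|w_i|\le3\sqrt{w^\top\Gamma w}\,/s .\tag{4}$$

Let $W\sim N(0,\Gamma)$ and $P(a)=\Pr(W\le a)$. For a nonempty set $I$ of coordinates, put $P_I=(\prod_{i\in I}\partial_i)P$ and $h_I=-\ln P_I$. Each $h_I$ is smooth, and it is convex by Prékopa's theorem. Write $P_i=P_{\{i\}}$ and $h_i=h_{\{i\}}$, and define
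$$r_i=P_i+\zeta,\qquad r=\sum_ir_i .$$
Thus $r(a+x\mathbf 1)$ is the derivative in $x$ of $P(a+x\mathbf 1)+n\zeta x$. An error bounded by a multiple of $r$ can therefore be paid for by shifting the thresholds.

Order the coordinates with $I$ first, and write $\Gamma=AA^\top$ with $A$ lower triangular. In the coordinates $b=A^{-1}a$,
$$h_I=c_I+\tfrac12|b_I|^2-\ln\mathcal N(K),\qquad K=\{x:A_{I^cI^c}(x-b_{I^c})\le0\}.\tag{5}$$
Here $c_I=\frac12\ln\det(2\pi\Gamma_{II})\ge|I|$, and the last term is absent if $I^c$ is empty. The gradient of (5) in $b$ is $(b_I,c_K)$, and its Laplacian is $|I|+\operatorname{tr}(\mathrm{Id}-V_K)$. By (3), and by Lemma A.1 with $H=h_I+\Lambda$ and $y=0$,
$$\nabla h_I^\top\Gamma\nabla h_I\le2h_I,\qquad\operatorname{tr}(\Gamma\nabla^2h_I)\le C(h_I+\Lambda)^3 .\tag{6}$$
For $h\ge0$ and $k\ge1$ we also have
$$e^{-h}\sqrt h\le\sqrt\Lambda\,(e^{-h}+\zeta),\qquad e^{-h}(h+\Lambda)^3\le8k^3\Lambda^3(e^{-h}+\zeta^k),\tag{7}$$
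because the left sides decrease for $h\ge\Lambda$ and $h\ge k\Lambda$, respectively.

**Lemma A.2.**

*(a) For all $a,z$ and $i$, we have $r_i(a+z)\le e^{\theta\|z\|_\infty}r_i(a)$.*

*(b) The matrix $B_I=P_I(\nabla h_I\nabla h_I^\top+\nabla^2h_I)$ satisfies $-B_I\preceq\nabla^2P_I\preceq B_I$ and*
$$\operatorname{tr}(\Gamma B_I)\le C|I|^3\Lambda^3(P_I+\zeta^{|I|}).$$

*Proof.* The function $P_i$ is nondecreasing in all coordinates other than $i$. So (4), (6) and (7) give $\|\nabla P_i\|_1\le3P_i\sqrt{2h_i}/s\le\theta r_i$, which proves (a). For (b), use $\nabla^2P_I=P_I(\nabla h_I\nabla h_I^\top-\nabla^2h_I)$, the convexity of $h_I$, and again (6) and (7). ∎

**Lemma A.3.** *For every $a$ there is $M\succeq0$ with $\operatorname{tr}(\Gamma M)\le C\Lambda^3r(a)$ such that, whenever $\|u\|_\infty\le1$,*
$$\big|P(a+u)-P(a)-\langle\nabla P(a),u\rangle-\tfrac12u^\top\nabla^2P(a)u\big|\le u^\top Mu .$$

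*Proof.* Put $a'=a-\mathbf 1$ and let $z\in[0,2]^n$. Split the event $W\le a'+z$ according to the set $I$ of coordinates with $W_i>a'_i$. This gives
$$P(a'+z)=P(a')+\sum_{I\ne\emptyset}\int_{\prod_{i\in I}[0,z_i]}P_I(a'+x)\,dx,$$
where $x$ vanishes outside $I$. Differentiate twice in $a'$, and set
$$M=\sum_{I\ne\emptyset}\int_{[0,2]^I}B_I(a'+x)\,dx .$$
We obtain $-M\preceq\nabla^2P(a'+z)-\nabla^2P(a')\preceq M$ on the whole cube. The stated inequality follows from Taylor's formula.

It remains to bound the trace. For $X\sim N(\mu,s^2)$ and real $\ell$,
$$\Pr(\ell<X\le\ell+2)\le\Pr(\ell+2<X\le\ell+6)+\zeta .\tag{8}$$
Indeed, if $\ell+6-\mu\le s^2/10$, translating the first interval by $2$ or by $4$ retains a fraction at least $e^{-0.4}>1/2$ of its probability. Otherwise $\ell-\mu\ge s^2/20$, and the left side is at most $e^{-s^2/800}\le\zeta$.

Write $W=W'+s\xi$, with $\xi$ standard Gaussian and independent of $W'$. Given $W'$, the coordinates of $W$ are independent. Hence, by (8),
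$$\begin{aligned}P(a')+\sum_{I\ne\emptyset}2^{|I|}\int_{[0,2]^I}P_I(a'+x)\,dx
&=\mathbb E\prod_i\big[\Pr(W_i\le a'_i\mid W')+2\Pr(a'_i<W_i\le a'_i+2\mid W')\big]\\
&\le\mathbb E\prod_i\big[\Pr(W_i\le a'_i+6\mid W')+\zeta\big]\\
&\le P(a'+6\cdot\mathbf 1)+2n\zeta .\end{aligned}$$
By Lemma A.2(a), the sum on the left is therefore at most $Cr(a)$. Now apply Lemma A.2(b), using $k^3\le C2^k$ and $\sum_{k\ge1}k^3(2n\zeta)^k\le Cn\zeta\le Cr(a)$. ∎

### A.2 Proofs of Section 4.1

When relations $\approx$ are chained, their parameters add. Also, $X\approx_{x,\alpha}X+W$ whenever $\Pr(\|W\|_\infty>x)\le\alpha$. If $W$ is centered Gaussian with all variances at most $\nu$, this applies with $x=\sqrt{2\nu\Lambda}$ and $\alpha=2n\zeta$. We call this *removing the noise*.

*Proof of Proposition 4.1.* For $j\ge1$, let $P^j$ and $r^j$ correspond to $\Gamma=j\Sigma+\Gamma_0$. Write $\mathcal D=\operatorname{tr}(\Sigma\nabla^2)$. Since $\mathbb EU=0$ and $\Sigma\preceq\Gamma/j$, Lemma A.3 gives
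$$\big|\mathbb EP^j(a-U)-P^j(a)-\tfrac12\mathcal DP^j(a)\big|\le C\Lambda^3r^j(a)/j .\tag{9}$$

For a Gaussian increment, the heat equation gives
$$P^{j+1}(a)-P^j(a)=\frac12\int_0^1\mathbb E\,\mathcal DP^j(a+\sqrt\tau\,G)\,d\tau .$$
Lemma A.2(b) gives $|\mathcal DP^j_i|\le C\Lambda^3r^j_i/j$. With Lemma A.2(a), this yields
$$|\mathcal DP^j(a+z)-\mathcal DP^j(a)|\le\frac{C\Lambda^3}j\,e^{\theta\|z\|_\infty}\sum_i|z_i|\,r^j_i(a).$$
We have $\mathbb Ee^{\sqrt{2\Lambda}\|G\|_\infty}\le2ne^\Lambda\le e^{2\Lambda}$, so Jensen's inequality gives $\mathbb Ee^{2\theta\|G\|_\infty}\le2$. Thus $\mathbb E|G_i|e^{\theta\|G\|_\infty}\le\sqrt2$. Combining these estimates with (9), for an absolute constant $C_2$,
$$|\mathbb EP^j(a-U)-P^{j+1}(a)|\le C_2\Lambda^3r^j(a)/j .$$

Next, $r^{j+1}(a)=\mathbb Er^j(a+G)\ge r^j(a)/2$. Hence $r^{j+1}(a+x\mathbf 1)\ge r^j(a)/3$ for $|x|\le1$. Put $x_j=3C_2\Lambda^3/j$ and $j_0=\lceil3C_2\Lambda^3\rceil$. For all $j\ge j_0$ and all $a$,
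$$P^{j+1}(a-x_j\mathbf 1)-n\zeta x_j\le\mathbb EP^j(a-U)\le P^{j+1}(a+x_j\mathbf 1)+n\zeta x_j .$$
Apply this for $j=j_0,\dots,j_0+k-1$, conditioning each time on the remaining summands. The shifts add up to $x\le C\Lambda^3\ln(em)\le C\Lambda^4$. For an independent $W\sim N(0,j_0\Sigma+\Gamma_0)$ we obtain
$$\sum_{i\le k}U_i+W\approx_{x,\,n\zeta x}\sqrt k\,G+W .$$
The variances of $W$ are at most $C\Lambda^3$. Remove the noise and divide by $\sqrt k$. ∎

*Proof of Proposition 4.2.* Let $U_1,\dots,U_p$ correspond to the pilot, let $\bar U$ be their mean, and put $D=\sum_lU_lU_l^\top-p\Sigma$.

*The good event.* With probability at least $1-\beta$, we have $\|\bar U\|_\infty\le\sqrt{2\Lambda/p}$ and
$$|w^\top De_i|\le C\Big(\sqrt{k\Lambda\,p\,w^\top\Sigma w}+k\Lambda\|w\|_1\Big)\tag{10}$$
for all $i$, all $k\ge1$, and all $w$ with at most $k$ nonzero entries.

The bound on $\bar U$ is Hoeffding's inequality. For (10) we may assume $\|w\|_1=1$. Such vectors have a $(1/p)$-net in $\ell_1$ of size at most $(3np)^k\le e^{k\Lambda}$. For a net point, $w^\top De_i$ is a sum of $p$ independent centered terms, each bounded by $2$ and of variance at most $w^\top\Sigma w$. Bernstein's inequality gives (10) with failure probability $2e^{-2k\Lambda}$. A union bound over the net, $k$ and $i$ costs at most $4n\zeta$. Passing to the nearest net point changes $w^\top De_i$ by at most $2$ and $\sqrt{p\,w^\top\Sigma w}$ by at most $1$. This proves the claim, and we fix such a pilot.

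*Interpolation.* For $\tau\in[0,1]$, let $P^\tau$ and $r^\tau$ correspond to
$$\Gamma=p\Sigma+\tau D+\Gamma_0\succeq(1-\tau)p\Sigma+\Gamma_0 .$$
The heat equation reads
$$\partial_\tau P^\tau=-\frac12\sum_iP_i^\tau\,\langle\nabla h_i,De_i\rangle .$$
Fix $\tau<1$ and $i$. Use (5) with $I=\{i\}$, and put $y=A^{-1}De_i$. Then
$$\langle\nabla h_i,De_i\rangle=b_iy_i+\langle c_K,y_{I^c}\rangle .$$
Each normal of $K$, padded with a zero in position $i$, is a row of $A$ minus a multiple of row $i$. A nonnegative combination $v$ of $k$ normals therefore equals $A^\top w$, where $w$ has at most $k+1$ nonzero entries and is nonnegative outside position $i$. We have $|v|^2=w^\top\Gamma w$ and $\langle y,v\rangle=w^\top De_i$. By (4) and (10),
$$|\langle y,v\rangle|\le C(1-\tau)^{-1/2}(\sqrt{k\Lambda}+k)\,|v| .$$
Taking $w=e_i$ gives in the same way $|y_i|\le C\sqrt{\Lambda/(1-\tau)}$, and (5) gives $|b_i|\le\sqrt{2h_i}$. Apply Lemma A.1, with $H=h_i+\Lambda$, to a rescaled $y_{I^c}$. We get
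$$|\langle\nabla h_i,De_i\rangle|\le C(1-\tau)^{-1/2}(h_i+\Lambda)^3 .$$
By (7) there is an absolute constant $C_3$ with $|\partial_\tau P^\tau|\le C_3\Lambda^3(1-\tau)^{-1/2}r^\tau$ everywhere.

Put $x(\tau)=2C_3\Lambda^3(1-\sqrt{1-\tau})$. For every $a$, the function
$$\tau\mapsto P^\tau(a\pm x(\tau)\mathbf 1)\pm n\zeta x(\tau)$$
is nondecreasing for the upper signs and nonincreasing for the lower signs. So the Gaussian laws at $\tau=0$ and $\tau=1$ satisfy $\approx_{x(1),\,n\zeta x(1)}$.

The first law is that of $\sqrt p\,G+W$, with $W\sim N(0,\Gamma_0)$. The second is that of $\sqrt p\,\hat G+g\sqrt p\,\bar U+W$, with $g$ standard Gaussian. In both sums the terms are independent. Remove the noises $W$ and $g\sqrt p\,\bar U$, and divide by $\sqrt p$. ∎

*Proof of Theorem 4.3.* Let $Z_k$ list the deviations, with both signs, of a fresh sample of size $k\in\{m-p,m\}$. On the event of Proposition 4.2, the two propositions give
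$$\sqrt k\,Z_k\approx_{2\Delta/\sqrt p,\,2\beta}\hat G .\tag{11}$$

(a) Condition on a pilot in this event. Then $\hat\varepsilon$ is fixed, and (2) and (11) show that its bounds hold with probability at least $1-\delta+3\beta$. The other pilots have probability at most $\beta$.

(b) Let $\varepsilon$ be valid, and put $\varepsilon'(f)=\min\{\varepsilon(f),\sqrt{\ln(2N/\beta)/(2m)}\}$. By Hoeffding's inequality, $\varepsilon'$ fails with probability at most $\delta+\beta$. By (11),
$$\Pr\big(|\hat G(f)|\le\sqrt m\,\varepsilon'(f)+2\Delta/\sqrt p\ \text{ for all } f\ \big|\ \mathcal S'\big)\ge1-\delta-3\beta .$$
Each $\hat G(f)$ is a $1$-Lipschitz function of $(g_1,\dots,g_p)$. Since $\varphi(\Phi^{-1}(u))\ge\frac12\min\{u,1-u\}$,
$$\Phi^{-1}(1-\delta+5\beta)-\Phi^{-1}(1-\delta-3\beta)\le32\beta/\delta\le1/m .$$
By isoperimetry, adding $1/m$ to all thresholds raises the probability to at least $1-\delta+5\beta$. So every profile $\varepsilon''$ with
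$$\sqrt{m-p}\,\varepsilon''\ge\sqrt m\,\varepsilon'+(5\Delta/\sqrt p)\mathbf 1$$
is certified. For $p\le m/2$ we have $\sqrt{m/(m-p)}\le1+p/m$ and $5/\sqrt{m-p}\le8/\sqrt m$, which gives the statement. ∎

### A.3 Proofs of Sections 4.2 and 4.3

*Proof of Corollary 4.4.* Deviations never exceed $1$, so coverage follows from Theorem 4.3(a). On the event of Theorem 4.3(b), every valid $\varepsilon$ yields a certified profile of cost at most $J(\varepsilon)+CL^4m^{-5/6}$. The complementary event has probability at most $\beta\le1/m$, and there the returned cost is at most $J(\mathbf 1)\le\mathrm{OPT}_\gamma(J)+1$. ∎

*Proof of Proposition 4.5.* (a) Let $x$ be a fair bit and let $f_i=2^{-i}x$ for $1\le i\le N$. Validity is Hoeffding's inequality for $x$. The width (1) is at least $\sqrt{2\nu_j\ln(4t/\delta)/m}$, which proves the claim if $t\ge\sqrt N$. Otherwise some class $\mathcal F_j$ has more than $\sqrt N$ members. Its smallest member $f$ satisfies $\nu_j\ge4^{\sqrt N-1}\mathrm{sd}(f)^2\ge\mathrm{sd}(f)^2\ln N$.

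(b) Let $N=k^2$. Take $k$ independent fair bits and $N-k$ copies of a further fair bit. Give the former the width $\sqrt{\ln(4k/\delta)/(2m)}$ and the latter the width $\sqrt{\ln(4/\delta)/(2m)}$. This profile is valid by Hoeffding's inequality. Its average is as claimed, because $\ln(4k/\delta)\le k^2\ln(4/\delta)$.

A valid constant width is at least the median of the largest deviation among the $k$ independent bits. By the central limit theorem, $2\sqrt m$ times this median converges to the median of the largest of $k$ independent absolute standard Gaussians. That median is $\Omega(\sqrt{\ln k})$. ∎

### A.4 Proof of Section 4.4

*Proof of Theorem 4.6.* We show that the inequality holds on average over a prior. Implicit constants may depend on $\delta$. Put $z=\Phi^{-1}(1-\delta/2)$ and $\sigma_0=\sqrt3/4$.

*The prior.* Fix a smooth function $\chi$ such that $\chi''$ has compact support and
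$$0\le\frac{\chi''(t)}t\le1\ \ (t\ne0),\qquad\int_{-\infty}^0\chi''=-3,\qquad\int_0^\infty\chi''=1,\qquad\chi'(-\infty)=1 .$$
Then $\chi'(+\infty)=-1$. After adding a constant, $e^\chi$ is a probability density with exponential tails. Draw $t_1,t_2$ independently from it, and set
$$\theta_1=\tfrac14-b_1t_1,\qquad\theta_2=\tfrac12-b_2t_2,\qquad b_1=\Big(\frac9{128m}\Big)^{1/3},\qquad b_2=m^{-1/4}.$$
Condition on $\theta_1,\theta_2\in[0,1]$. This excludes an event of probability $e^{-\Omega(m^{1/4})}$. Under $\gamma$, let $x_1,x_2$ be independent bits with means $\theta_1,\theta_2$.

*The posterior.* Let $\hat\theta_j$ be the observed frequencies, and define $\hat t_j$ from them by the same affine maps. Call the data *typical* if $|\hat t_1|,|\hat t_2|\le\ln^2m$. This has probability $1-O(1/m)$.

Fix typical data and an index $j$. Put
$$\hat\sigma=\sqrt{\hat\theta_j(1-\hat\theta_j)},\qquad\kappa=\frac{\hat\sigma}{b_j\sqrt m}=O(m^{-1/6}),$$
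and write $\theta_j=\hat\theta_j+\hat\sigma u/\sqrt m$. Up to an additive constant, the log-posterior density of $u$ is
$$-m\,\mathrm{kl}(\hat\theta_j\|\theta_j)+\chi(\hat t_j-\kappa u)-\chi(\hat t_j),$$
where $\mathrm{kl}$ is the binary relative entropy. For $|u|\le\ln m$, Taylor's formula shows that this equals
$$-\kappa\chi'(\hat t_j)\,u-\tfrac12\big(1-\kappa^2\chi''(\hat t_j)\big)u^2+\tilde O(m^{-1/2}).$$
By Pinsker's inequality it is always at most $-2\hat\sigma^2u^2+2\kappa|u|$. So the range $|u|>\ln m$ has posterior mass $O(1/m)$.

The posterior of $\mu_\gamma(f_j)$ is therefore within $\tilde O(m^{-1/2})$, in total variation, of a Gaussian law. Write its standard deviation as $s_j/\sqrt m$. Then $s_j=\hat\sigma(1-\kappa^2\chi''(\hat t_j))^{-1/2}$, multiplied by $\sqrt3/2$ when $j=2$. The derivative of $x\mapsto\sqrt{x(1-x)}$ is $1/\sqrt3$ at $1/4$ and zero at $1/2$. Also $\sigma_0^3/(2mb_1^2)=b_1/\sqrt3$ by the choice of $b_1$. Hence
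$$s_1=\sigma_0+\frac{b_1}{\sqrt3}\big(\chi''(\hat t_1)-\hat t_1\big)+\tilde O(m^{-2/3}),\qquad s_2=\sigma_0+\tilde O(m^{-1/2}).\tag{12}$$

*The cost of an honest procedure.* Put $\lambda=2\varphi(z)/\sigma_0$ and
$$\Psi(\sigma)=\min_{x\ge0}\big\{2(1-\Phi(x))+\lambda\sigma x\big\}.$$
At $\sigma=\sigma_0$ the unique minimizer is $x=z$, and the second derivative in $x$ is positive there. Thus
$$\Psi(\sigma)=\delta+\lambda z\sigma+O\big((\sigma-\sigma_0)^2\big).$$

Condition on typical data and on the randomness of the procedure. Let $j$ be the index with the smaller width. Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. So the posterior probability of failure, plus $\lambda\sqrt m\,J(\hat\varepsilon)$, is at least
$$\Psi(s_j)-\tilde O(m^{-1/2})\ge\delta+\lambda z\min\{s_1,s_2\}-\tilde O(m^{-1/2}).$$
On other data this sum is nonnegative.

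Now average over the data. By honesty, the average failure probability is at most $\delta$. The function $t\mapsto\min\{\chi''(t)-t,0\}$ is Lipschitz, and $\mathbb E|\hat t_1-t_1|=O(m^{-1/6})$. So (12) gives
$$\sqrt m\,\mathbb EJ(\hat\varepsilon)\ge z\sigma_0+\frac{zb_1}{\sqrt3}\,\mathbb E\min\{\chi''(t_1)-t_1,\,0\}-\tilde O(m^{-1/2}).\tag{13}$$

*The cost of the oracle.* Suppose $|t_1|,|t_2|\le\ln^2m$. By the Berry–Esseen theorem, a valid profile is obtained by giving one function $f$ the width $z\,\mathrm{sd}(f)/\sqrt m+O(1/m)$ and the other the width $1$. The remaining parameters have prior mass $O(1/m)$, and $\sqrt m\,\mathrm{OPT}_\gamma(J)=O(1)$ always holds by Hoeffding's inequality. Hence
$$\sqrt m\,\mathbb E\,\mathrm{OPT}_\gamma(J)\le z\sigma_0+\frac{zb_1}{\sqrt3}\,\mathbb E\min\{-t_1,0\}+\tilde O(m^{-1/2}).\tag{14}$$

The minima in (13) and (14) both vanish when $t_1\le0$, and they differ by $\chi''(t_1)$ when $t_1>0$. Subtracting,
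$$\sqrt m\,\mathbb E\big[J(\hat\varepsilon)-\mathrm{OPT}_\gamma(J)\big]\ge\frac{zb_1}{\sqrt3}\int_0^\infty\chi''(t)\,e^{\chi(t)}\,dt-\tilde O(m^{-1/2}).$$
The integral is a positive constant and $b_1=\Theta(m^{-1/3})$. Some $\gamma$ attains at least the average, which proves the theorem. ∎
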